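# Optimal Algorithms for Testing Closeness from Data with Duplicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing whether two distributions on $n$ elements are equal or $\varepsilon$-far in $\ell_1$ distance, when some samples have been recorded twice and the rate of duplication is unknown. Without duplicates, Chan, Diakonikolas, Valiant and Valiant showed that the sample complexity is of order $m_0=\max\{n^{2/3}/\varepsilon^{4/3},\,n^{1/2}/\varepsilon^2\}$. We show that if the duplication rate is at most $\eta$, it becomes
$$\Theta\left(m_0+\min\left\{\frac{\eta n}{\varepsilon^2},\ \frac{n}{\varepsilon^4\log n}\right\}\right),$$
and that simple linear-time testers attain this bound. Testing equality with duplicates can therefore be harder than estimating the distance without them. If a sample may be recorded any number of times, the sample complexity is $\Theta(m_0+\eta n/\varepsilon^2)$.

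## 1 Introduction

Suppose we are handed two histograms $X,Y$ over $n$ elements, sampled from unknown distributions $p,q$, and must decide whether $p=q$ or $\|p-q\|_1\ge\varepsilon$. The optimal tester of Chan, Diakonikolas, Valiant and Valiant [CDVV14] thresholds
$$Z=\sum_{i:\,X_i+Y_i>0}\frac{(X_i-Y_i)^2-X_i-Y_i}{X_i+Y_i}.\tag{1}$$
Subtracting $X_i+Y_i$ removes the sampling noise exactly, because a Poisson count has variance equal to its mean.

That equality fails if some samples are recorded more than once, as when a message is resent, a page is crawled twice, or a molecule is copied before sequencing. In a histogram, a duplicate looks the same as a true collision. Duplicates inflate $(X_i-Y_i)^2$, and so does a real difference between $p$ and $q$. Can a tester tell the two apart without being told the rate of duplication?

*We determine, to a constant factor, how much data this takes.* For small duplication rates, the best one can do is to raise the threshold for $Z$. For larger rates a different tester does better, and its cost no longer grows with the rate. That cost, $n/(\varepsilon^4\log n)$, is optimal, including the fourth power of $\varepsilon$.

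**Related Work.** Closeness testing was introduced by Batu et al. [BFR+00]. After [CDVV14], tight bounds were obtained for unequal sample sizes [BV15, DK16] and high confidence [DGK+21], and nearly tight bounds for tolerant testing [CJKL22]. Estimating $\|p-q\|_1$ to within $\varepsilon$ takes $\Theta(n/(\varepsilon^2\log n))$ samples when $\varepsilon$ is not too small [VV11, JHW18]. All of these results assume independent records.

Other imperfections of the data have been studied, including mixture noise [AKR19], confused labels [FH23], and non-identically distributed samples [GPSV23]. In the last model, too, a tester that sees only the pooled multiset can need linearly many samples. The closest work on duplicates is by Hutter [Hut22], who uses fingerprints to test whether one shuffled data set is i.i.d. He does not consider comparing two distributions, or minimax sample complexity.

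It is classical that clustering and heterogeneity can be confounded [Fel43]. The negative binomial law is both a gamma mixture of Poisson laws and a compound Poisson law [Que49]. Kemp and Kemp [KK66] observed that a Poisson count with doubled samples is formally a Poisson mixture with a *Gaussian* mean. Our lower bounds start from these two identities and use moment matching in the spirit of [WY16]. The use of Hadamard's interpolation theorems on generating functions follows work on population recovery and estimating the unseen [MS13, PSW17, PW19].

**Notation.** Put $L=\ln n$ and $m_0=\max\{n^{2/3}/\varepsilon^{4/3},n^{1/2}/\varepsilon^2\}$. All constants, including those in $O(\cdot)$, are absolute.

Let $R$ be a positive integer random variable with mean $\bar R$. A *data set of size $m$* from $p$ is obtained by drawing $\mathrm{Poi}(m/\bar R)$ samples and recording each a number of times given by an independent copy of $R$. The tester knows $m$ and receives the histograms $X,Y$ of independent data sets from $p$ and $q$. The law of $R$ is the same for both and is unknown.

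The *duplication rate* is $\rho=\mathbb E[R(R-1)]/\bar R$, so that $\mathbb EX_i=mp_i$ and $\operatorname{Var}X_i=(1+\rho)mp_i$. Duplication is *simple* if $R\in\{1,2\}$. In that case $\rho\in[0,1]$ is the long-run fraction of records that belong to a duplicated pair, and
$$\mathbb E(1+s)^{X_i}=e^{mp_iB(s)},\qquad B(s)=s+\rho s^2/2.\tag{2}$$

**Our Results.** In both theorems, $\eta\in[0,1]$ is given, $n$ exceeds a large constant, and $\varepsilon$ is below a small constant. The tester must be correct with probability $2/3$.

**Theorem 1.** *Under simple duplication of unknown rate at most $\eta$, the data size necessary and sufficient to distinguish $p=q$ from $\|p-q\|_1\ge\varepsilon$ is*
$$\Theta\left(m_0+\min\left\{\frac{\eta n}{\varepsilon^2},\ \frac{n}{\varepsilon^4\log n}\right\}\right).$$
*The upper bound is attained in time linear in the number of records.*

For constant $\varepsilon$, duplicates are thus free up to rate $n^{-1/3}$, while a rate of $1/\log n$ already forces $n/\log n$ records. For constant $\eta$ and $\varepsilon\ge1/\sqrt{\log n}$, testing costs $\Theta(1/\varepsilon^2)$ times as much as estimating the distance from clean data. For constant $\eta$ and smaller $\varepsilon$, it costs as much as learning both distributions.

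The logarithmic saving disappears if multiplicities are unrestricted.

**Theorem 2.** *If $R$ may have any law with duplication rate at most $\eta$, the data size necessary and sufficient is $\Theta(m_0+\eta n/\varepsilon^2)$, and it is attained by thresholding $Z$.*

For $R\le K$ with fixed $K\ge3$, the answer lies between the two theorems. They agree when $\eta\le1/(\varepsilon^2\log n)$ and otherwise differ by at most a factor $\log n$. We do not close that gap.

**Where the fourth power comes from.** Informally, let $\lambda=m/n$. Duplication at rate $\varepsilon^2\lambda$ imitates Gaussian perturbations of $p_i$ and $q_i$ of relative size $\varepsilon$. The only flaw in the imitation is that a perturbed probability is negative with probability $e^{-\Theta(1/\varepsilon^2)}$. A tester can magnify this flaw by a factor $e^{\Theta(\sqrt{\lambda\log n})}$. The two effects balance at $\lambda\approx1/(\varepsilon^4\log n)$.

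**Structure of the paper.** Section 2 analyzes $Z$ in the presence of duplicates. Section 3 gives the new tester. Section 4 proves the matching lower bounds.

**Remark.** Poisson sampling is part of our model. It makes all the counts $X_i,Y_i$ independent. The tester is not told how many underlying draws were made.

## 2 Closeness testing with few duplicates

> **Input:** the histograms $X,Y$, the bound $\eta$, and a constant $C$.
> 1. Compute $Z$ from (1), and let $\nu=\min\{m,n\}$.
> 2. Output EQUAL if $Z\le C(\sqrt\nu+\eta\nu)$, and DIFFERENT otherwise.

**Proposition 3.** *For suitable constants $C,C'$, this tester is correct with probability $2/3$ for every $R$ of rate at most $\eta$, provided $m\ge C'(m_0+\eta n/\varepsilon^2)$.*

*Proof.* Let $D_i=X_i-Y_i$ and $J_i=X_i+Y_i$. Write $D_i^\circ,J_i^\circ,Z^\circ$ for the corresponding quantities before duplication. Sums run over the $T$ elements that were drawn, and $\mathbb ET\le2\nu$. Put $Q=\sum(D_i^\circ)^2/J_i^\circ=Z^\circ+T$. Since $\bar R\rho=\operatorname{Var}R+\bar R(\bar R-1)$, we have $\bar R\le1+\eta$ and $v:=\operatorname{Var}R\le2\eta$.

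The clean samples have Poisson size with mean $m'=m/\bar R\in[m/2,m]$. Section 2 of [CDVV14] (Lemmas 4 and 5 and the proof of Proposition 3) shows that $\mathbb EZ^\circ=0$ if $p=q$, and that always
$$\mathbb EZ^\circ\ge\frac{m'^2\|p-q\|_1^2}{4n+2m'},\qquad \operatorname{Var}Z^\circ=O(\nu+\mathbb EZ^\circ).\tag{3}$$
Write $D_i=\bar RD_i^\circ+\xi_i$ and $J_i=\bar RJ_i^\circ+\xi_i'$. Given the clean counts, the pairs $(\xi_i,\xi_i')$ are independent and centered, and each coordinate has variance $vJ_i^\circ$.

Suppose $p=q$. Since $J_i\ge J_i^\circ$,
$$Z\le\bar R^2Z^\circ+(\bar R^2-1)T+2\bar R\sum\frac{D_i^\circ\xi_i}{J_i^\circ}+\sum\frac{\xi_i^2}{J_i^\circ}.$$
The first term has second moment $O(\nu)$, and the third has second moment $4\bar R^2v\,\mathbb EQ=O(\nu)$. The other two are nonnegative with mean $O(\eta\nu)$. Markov's inequality gives the claim for large $C$.

Suppose $\|p-q\|_1\ge\varepsilon$. Apply $D^2/J\ge2\theta D-\theta^2J$ with $\theta_i=D_i^\circ/J_i^\circ\in[-1,1]$ to obtain
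$$Z\ge\bar RQ-T+U\ge Z^\circ+U,\qquad U=\sum(2\theta_i\xi_i-\theta_i^2\xi_i').$$
Here $\mathbb EU=0$ and $\mathbb EU^2\le9v\,\mathbb EQ=O(\nu+\mathbb EZ^\circ)$. By (3), $\mathbb EZ^\circ=\Omega(m^2\varepsilon^2/\max\{m,n\})$. Taking $C'$ large makes this an arbitrarily large multiple of $\sqrt\nu+\eta\nu$, and Chebyshev's inequality finishes the proof. ∎

## 3 Closeness testing with any rate of simple duplication

If $p=q$, then by (2) the expectation of $\sum_i(1+s)^{X_i}(1+t)^{Y_i}$ is a function of $B(s)+B(t)$. It therefore satisfies a linear differential equation whose coefficients depend on $\rho$ but not on $p$. Our tester checks whether the data nearly satisfy this equation for *some* rate $r$.

> **Input:** the histograms $X,Y$. Let $F_{j,k}$ be the number of $i$ with $(X_i,Y_i)=(j,k)$.
> 1. For $j,k\ge0$, define
> $$g_{jk}(r)=(j+1)\big[(1-r)F_{j+1,k}+rF_{j+1,k-1}\big]-(k+1)\big[(1-r)F_{j,k+1}+rF_{j-1,k+1}\big],$$
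> and let $W(r)=\sum_{j,k}g_{jk}(r)^2/(j+k+1)^2$.
> 2. Output EQUAL if $\min_{r\in[0,1]}W(r)\le25n$ and $\sum_i(X_i-Y_i)^2\le100m$. Otherwise output DIFFERENT.

The function $W$ is quadratic in $r$, and each observed element affects at most four of the $g_{jk}$. The running time is therefore linear.

**Proposition 4.** *There is a constant $C$ such that, if $\varepsilon^2L\ge C$ and $m\ge Cn/(\varepsilon^4L)$, this tester is correct with probability $2/3$ under simple duplication of any rate.*

If $\varepsilon^2L<C$, then $\eta n/\varepsilon^2=O(n/(\varepsilon^4L))$. So Propositions 3 and 4 together give the upper bound of Theorem 1.

The rest of this section proves Proposition 4. Put
$$a_i=mp_i,\quad b_i=mq_i,\quad c_i=a_i+b_i,\quad d_i=a_i-b_i.$$
For a power series, define $\|\sum g_{jk}z^jw^k\|^2=\sum g_{jk}^2/(j+k+1)^2$. Then $W(r)=\|\hat G_r\|^2$, where
$$\hat G_r(z,w)=\big[(1-r+rw)\partial_z-(1-r+rz)\partial_w\big]\sum_iz^{X_i}w^{Y_i}.$$
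Let $G_r=\mathbb E\hat G_r$. By (2), the entire function $H(s,t)=G_r(1+s,1+t)/m$ equals
$$H(s,t)=\sum_i(p_iP-q_iP')\,e^{a_iB(s)+b_iB(t)},\tag{4}$$
where
$$P=(1+rt)(1+\rho s),\qquad P'=(1+rs)(1+\rho t),\qquad P'-P=(r-\rho)(s-t).$$

**Lemma 5.** *On an event of probability at least $22/25$, the following hold. If $p=q$, the tester outputs EQUAL. If the tester outputs EQUAL, then*
$$\sum_id_i^2\le400m\quad\text{and}\quad\|G_r\|\le10\sqrt n\ \text{ for some }r\in[0,1].\tag{5}$$

*Proof.* Element $i$ contributes to $\hat G_r$ monomials with $j+k+1\ge X_i+Y_i$, whose coefficients have total absolute value at most $X_i+Y_i$. Its contribution thus has norm at most $1$. By independence, $\mathbb E\|\hat G_r-G_r\|^2\le n$. Apply Markov's inequality at $r=0$ and $r=1$. Since $\hat G_r-G_r$ is affine in $r$, with probability at least $23/25$ we have $\|\hat G_r-G_r\|\le5\sqrt n$ for all $r\in[0,1]$.

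Also $\mathbb E\|X-Y-d\|_2^2\le4m$, so $\|X-Y-d\|_2\le10\sqrt m$ with probability at least $24/25$. If $p=q$, then $d=0$ and $G_\rho=0$. Both claims now follow from the triangle inequality. ∎

It remains to show that (5) forces $p$ and $q$ to be close. Condition (5) controls $H$ only where $|1+s|,|1+t|<1$, and we will need to go far outside this region. For $\sigma>0$, define
$$\Omega_\sigma=\{s\ne0:\operatorname{Re}(-1/s)\ge\sigma\}=\{s\neq0:\operatorname{Re}s\le-\sigma|s|^2\},\qquad\omega(s)=|1-1/s|^3.$$
These disks grow to fill the left half-plane as $\sigma\to0$. On them, $\omega(s)\ge\max\{1,|s|^{-3}\}$.

**Lemma 6.** *Let $\Phi$ be entire on $\mathbb C^2$, let $0<\sigma\le\beta$, and let $M\ge0$. Suppose $|\Phi|\le2$ on $\Omega_{\sigma/2}^2$, and $|\Phi(s,t)|\le Ke^{-M}\omega(s)\omega(t)$ on $\Omega_\beta^2$. Then on $\Omega_\sigma^2$,*
$$|\Phi(s,t)|\le\max\{2,K\}\,e^{-\sigma M/(3\beta)}\,\omega(s)\omega(t).$$

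*Proof.* Put $x=-1/s$ and $y=-1/t$, and consider
$$\varphi(\zeta)=\frac{\Phi\big(-1/(x+\zeta),\,-1/(y+\zeta)\big)}{(1+x+\zeta)^3(1+y+\zeta)^3}.$$
On the strip $-\sigma/2\le\operatorname{Re}\zeta\le\beta$, this function is holomorphic and bounded by $2$. On the right edge it is bounded by $Ke^{-M}$. Hadamard's three-lines theorem gives $|\varphi(0)|\le2^{1-\theta}(Ke^{-M})^\theta$, where $\theta=\sigma/(\sigma+2\beta)\ge\sigma/(3\beta)$. ∎

We recover the $\ell_1$ distance from the transform
$$\Delta(u,v)=\sum_i(p_i-q_i)e^{a_iu+b_iv}.$$

**Lemma 7.** *Suppose $\sum d_i^2\le400m$. Let $0<\gamma\le1$ and $A>0$, and put $u_y=(-\gamma+\mathrm i)y$. Then*
$$\|p-q\|_1\le O(\gamma)+\frac1m\sum_i\min\{c_i,1/A\}+4\int_{\gamma\le y\le A}|\Delta(u_y,\overline{u_y})|\,\frac{dy}y.$$

*Proof.* Let $I_i=\int_0^A\sin(|d_i|y)\,e^{-\gamma c_iy}\,dy/y$. The sine integral $\int_0^x\sin y\,dy/y$ is nonnegative for $x\ge0$ and at least $0.9$ for $x\ge1$. The nonincreasing weight $e^{-\gamma c_iy}\mathbf 1_{y\le A}$ is a mixture of indicators of intervals $[0,y']$. Hence $I_i\ge0$ always, and $I_i\ge0.9/e>1/4$ if $|d_i|\ge\max\{\gamma c_i,1/A\}$. Since $|d_i|\le c_i$, it follows that
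$$\sum_i|d_i|\le2\gamma m+\sum_i\min\{c_i,1/A\}+4\sum_i|d_i|I_i.$$
Finally, $\sum_i|d_i|I_i=m\int_0^A\operatorname{Im}\Delta(u_y,\overline{u_y})\,dy/y$. The range $y\le\gamma$ contributes at most $\gamma\sum d_i^2\le400\gamma m$. ∎

**Lemma 8.** *Let $0<\gamma\le1$, $\gamma^2L\ge1$ and $m\ge n/(\gamma^4L)$. Then (5) implies $\|p-q\|_1=O(\gamma)$.*

*Proof.* Fix $r$ as in (5), and set
$$\bar\rho=\max\{\rho,r\},\qquad\delta=|\rho-r|\le\bar\rho,\qquad\tau=\frac1{\gamma^2L},\qquad\sigma_0=\max\{\bar\rho,\tau\}\le1.$$

*Step 1: $H$ is small on large disks.* For $|z|,|w|<1$, apply Cauchy–Schwarz, using $j+k+1\le(j+1)(k+1)$ and $\sum_j(j+1)^2x^j\le2/(1-x)^3$. This gives
$$|G_r(z,w)|\le20\sqrt n\,(1-|z|^2)^{-3/2}(1-|w|^2)^{-3/2}.$$
On $\Omega_1$ we have $1-|1+s|^2\ge|s|^2$. Since $m\ge n/L$, we get $|H|\le O(e^{-L/3})\,\omega(s)\omega(t)$ on $\Omega_1^2$.

If $\sigma\ge\bar\rho$ and $s\in\Omega_{\sigma/2}$, then $\operatorname{Re}B(s)\le0$, $|1+\rho s|\le1$ and $|1+rs|\le1$. So (4) gives $|H|\le2$ on $\Omega_{\sigma/2}^2$. By Lemma 6, for every positive $\sigma\in[\bar\rho,1]$,
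$$|H(s,t)|\le O(e^{-\sigma L/9})\,\omega(s)\omega(t)\quad\text{on }\Omega_\sigma^2.\tag{6}$$

*Step 2: the fitted rate is accurate whenever it matters.* We claim that at least one of the following holds:

- (a) $\sum_i\min\{c_i,\sigma_0/\gamma\}=O(\gamma m)$;
- (b) $\bar\rho>\tau$ and $\delta\le\bar\rho\,e^{-\bar\rho L/27}$.

If $\bar\rho\le\tau$, then (a) holds because $n\tau/\gamma\le\gamma m$. Otherwise, evaluate (4) at $s=-1/\bar\rho$ and $t=-1/(2\bar\rho)$. One of $P,P'$ vanishes there, and the other has absolute value $\delta/(2\bar\rho)$. All terms of (4) therefore have the same sign, and the $i$th exponent is at least $-c_i/\bar\rho$. Exchanging $s$ and $t$ exchanges $P$ and $P'$. Applying (6) with $\sigma=\bar\rho$ at both points and adding, we obtain
$$\frac\delta{\bar\rho}\sum_ic_ie^{-c_i/\bar\rho}=O(me^{-\bar\rho L/9}).$$
Suppose (b) fails. Since $\bar\rho L>\gamma^{-2}$, the elements with $c_i\le\bar\rho^2L/27$ then have $\sum c_i=O(me^{-\bar\rho L/27})=O(\gamma m)$. There are at most $54m/(\bar\rho^2L)$ other elements, and they contribute at most $54m/(\gamma\bar\rho L)\le54\gamma m$ to the sum in (a). This proves the claim.

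*Step 3: from $H$ to $\Delta$.* Let $\sigma\in[\bar\rho,1]$ be positive and let $u,v\in\Omega_{4\sigma}$. Put $s=2u/(1+\sqrt{1+2\rho u})$, taking the root with nonnegative real part, and define $t$ from $v$ in the same way. Then
$$B(s)=u,\qquad|s|\le2|u|,\qquad\left|\frac1s-\frac1u\right|=\frac{\rho}{|1+\sqrt{1+2\rho u}|}\le\rho.$$
Thus $s,t\in\Omega_{3\sigma}$. In particular $|s|,|t|\le1/(3\sigma)$, so $|P|\ge4/9$. By (4),
$$H(s,t)=P\,\Delta(u,v)-(r-\rho)(s-t)\sum_iq_ie^{a_iu+b_iv},$$
and the last sum has modulus at most $1$. Now (6) gives
$$|\Delta(u,v)|\le O(e^{-\sigma L/9})\,\omega(u)\omega(v)+O(\delta)(|u|+|v|)\quad\text{on }\Omega_{4\sigma}^2.\tag{7}$$

*Step 4: integration.* Put $\sigma_y=\gamma/(8y)$, $A_1=\gamma/(8\sigma_0)$ and $A_2=\gamma/(8\tau)\ge A_1$. For $y\ge\gamma$ we have $\sigma_y\le1$, both $u_y$ and $\overline{u_y}$ lie in $\Omega_{4\sigma_y}$, and $\omega(u_y)=\omega(\overline{u_y})\le8\gamma^{-3}$. Moreover,
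$$\gamma^{-6}\int_0^{A_2}e^{-\sigma_yL/324}\,\frac{dy}y=\gamma^{-6}\int_{1/(324\gamma^2)}^\infty e^{-x}\,\frac{dx}x=O(\gamma).\tag{8}$$
Applying (7) with $\sigma=\sigma_y$, and then (8), we find
$$\int_{\gamma\le y\le A_1}|\Delta(u_y,\overline{u_y})|\,\frac{dy}y=O(\gamma+\delta A_1)=O(\gamma).\tag{9}$$
In case (a), Lemma 7 with $A=A_1$ completes the proof.

In case (b), inequality (7) with $\sigma=\bar\rho$ gives $|\Delta|\le O(e^{-\bar\rho L/27})\,\omega(u)\omega(v)$ on $\Omega_{4\bar\rho}^2$. In addition, $|\Delta|\le2$ whenever both arguments lie in the left half-plane. A second use of Lemma 6, with $\beta=4\bar\rho$, yields
$$|\Delta(u,v)|\le O(e^{-\sigma L/324})\,\omega(u)\omega(v)\quad\text{on }\Omega_\sigma^2,\ \text{ for all }0<\sigma\le\bar\rho.$$
For $y\ge A_1$ we may take $\sigma=\sigma_y$. By (8), the bound (9) then extends to the range $\gamma\le y\le A_2$. Apply Lemma 7 with $A=A_2$, noting that $n/A_2=8n\tau/\gamma\le8\gamma m$. ∎

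*Proof of Proposition 4.* Let $C_1\ge1$ be the constant in the conclusion of Lemma 8. Take $\gamma=\varepsilon/(2C_1)$ and $C=(2C_1)^4$. If $\|p-q\|_1\ge\varepsilon$, then (5) is false by Lemma 8. So under either hypothesis, the tester is correct on the event of Lemma 5. ∎

## 4 Lower bounds

Since $R\equiv1$ is always allowed, the bound $\Omega(m_0)$ follows from [CDVV14, Theorem 1]. For the remaining terms, we make equal distributions *with* duplicates look like distant distributions *without* them. The first lemma reduces this to a construction for one element.

**Lemma 9.** *Let $R$ have rate $\rho\le\min\{10^{-5},9\varepsilon^2m/n\}$. Let $\Lambda,a,b$ be nonnegative random variables, each with mean $m/n$ and variance at most $3\rho m/n$, such that $\mathbb E|a-b|\ge2\varepsilon m/n$. Define two laws on pairs of counts:*

- *under $\mathcal P$, given $\Lambda$, the counts are independent, and each is a sum of $\mathrm{Poi}(\Lambda/\bar R)$ independent copies of $R$;*
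- *under $\mathcal Q$, given $(a,b)$, the counts are independent $\mathrm{Poi}(a)$ and $\mathrm{Poi}(b)$.*

*If $d_{\rm TV}(\mathcal P,\mathcal Q)\le1/(100n)$ and $n$ is large, then no tester with data size $m$ is correct both for $R$ and for duplicate-free data.*

*Proof.* Take $n$ independent copies of the variables, with sums $S_\Lambda,S_a,S_b$. The null instance is $p_i=q_i=\Lambda_i/S_\Lambda$, with multiplicity $R$. The alternative is $p_i=a_i/S_a$ and $q_i=b_i/S_b$, without duplicates. If a sum is zero, use the uniform distribution.

The three sums and $\sum|a_i-b_i|$ have variance $O(\rho m)=O(\varepsilon^2m^2/n)$. So with probability $1-O(1/n)$, the alternative satisfies
$$m\|p-q\|_1\ge\sum_i|a_i-b_i|-|S_a-m|-|S_b-m|\ge\varepsilon m.$$

If each data set had size equal to its normalizing sum $S$ instead of $m$, the two experiments would have laws $\mathcal P^{\otimes n}$ and $\mathcal Q^{\otimes n}$. This change affects only the Poisson number of draws. The Hellinger bound $d_{\rm TV}(\mathrm{Poi}(x),\mathrm{Poi}(y))\le|\sqrt x-\sqrt y|$ shows that it costs at most $\mathbb E|S-m|/\sqrt m\le\sqrt{3\rho}$ per data set. The actual experiments are therefore within total variation distance $4\sqrt{3\rho}+1/100<0.04$. A correct tester would require distance at least $1/3-O(1/n)$. ∎

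With unrestricted multiplicities, the two classical descriptions of the negative binomial law give $\mathcal P=\mathcal Q$. This completes Theorem 2.

**Proposition 10.** *There is a constant $\kappa>0$ such that, if $m\le\kappa\eta n/\varepsilon^2$, no tester is correct for all $R$ of rate at most $\eta$.*

*Proof.* Let $N=1/(9\varepsilon^2)\ge2$ and $\rho=m/(nN)$. For small $\kappa$, we have $\rho\le\min\{\eta,10^{-5}\}$. Take $\Lambda=m/n$ and $\Pr[R=k]\propto k^{-1}(\rho/(1+\rho))^k$. Then
$$\frac{\mathbb E(1+s)^R-1}{\bar R}=-\frac{\ln(1-\rho s)}\rho.$$
So $R$ has rate $\rho$, and each count under $\mathcal P$ satisfies $\mathbb E(1+s)^X=(1-\rho s)^{-N}$.

Let $a,b$ be independent gamma variables of shape $N$ and scale $\rho$. They have mean $m/n$ and variance $\rho m/n$, and they give $\mathcal Q=\mathcal P$. The second and fourth moments of $a-b$ are $2N\rho^2$ and $12N(N+1)\rho^4$. By Hölder's inequality,
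$$\mathbb E|a-b|\ge\frac{(2N\rho^2)^{3/2}}{(12N(N+1)\rho^4)^{1/2}}\ge\tfrac23\rho\sqrt N=2\varepsilon m/n.$$
Lemma 9 applies. ∎

For simple duplication, (2) calls for Gaussian $a$ and $b$, which can be negative. We move the offending mass diagonally into the positive quadrant, using signed weights that preserve many moments. A small heavy-tailed component in $\Lambda$ will absorb the negative weights. For this to work, the weights must decay quickly with the length of the move.

**Lemma 11.** *Let $T\ge h>0$ and let $k\ge1$ be an integer. There are finitely many points $u_j\in[T,T+hk^2]$ and real weights $w_j$ such that $\sum_jw_j\psi(u_j)=\psi(0)$ for every polynomial $\psi$ of degree at most $k+5$, and*
$$\sum_j|w_j|u_j^5=O\big(T^5e^{4\sqrt{T/h}}\big).$$

*Proof.* Use the points $T+hx$ for $x\in\{\frac17,\frac27,\dots,\frac67\}\cup\{1,4,\dots,k^2\}$. The weights are the Lagrange weights for evaluation at $x=-J^2$, where $J=\sqrt{T/h}\ge1$. We have
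$$\prod_{i\ge1}\Big(1+\frac{J^2}{i^2}\Big)=\frac{\sinh\pi J}{\pi J}\le e^{\pi J},\qquad\prod_{i\le k,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le2.$$
Each fractional node is at distance at least $j^2/7$ from $j^2$. So the weight at $j^2$ has absolute value at most $2e^{\pi J}(14J^2/j^2)^6$. The weight at a fractional node has absolute value at most
$$(14J^2)^5e^{\pi J}\prod_{i\ge1}\Big(1-\frac6{7i^2}\Big)^{-1}=O(J^{10}e^{\pi J}).$$
Since $T+hx\le2T\max\{1,x\}$, the required sum is $O(T^5J^{12}e^{\pi J}\sum_jj^{-2})=O(T^5e^{4J})$. ∎

The next proposition completes Theorem 1.

**Proposition 12.** *There is a constant $\kappa>0$ such that, if $m\le\kappa\min\{\eta n/\varepsilon^2,\ n/(\varepsilon^4L)\}$, no tester is correct for all simple duplication of rate at most $\eta$.*

*Proof.* Let $N=1/(9\varepsilon^2)$, which we may assume exceeds a large constant. Let $\theta=1$ with probability $1-1/N$, and otherwise draw $\theta$ from the density $3\theta^{-4}$ on $[1,\infty)$. Then $\mathbb E\theta=1+1/(2N)$ and $\operatorname{Var}\theta\le1/N$. Set
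$$\lambda=\frac m{n\,\mathbb E\theta},\qquad\Lambda=\lambda\theta,\qquad\rho=\frac\lambda N\le\frac{9\varepsilon^2m}n.$$
For small $\kappa$, we have $\rho\le\min\{\eta,10^{-5}\}$. Let $R$ be simple with rate $\rho$.

Given $\theta$, let $x,y$ be independent Gaussians with mean $\theta$ and variance $\theta/N$. Let $\mu$ be the law of $(x,y)$, and let $f$ be its density. By (2), for $|1+s|,|1+t|\le1$,
$$\mathbb E_{\mathcal P}(1+s)^X(1+t)^Y=\mathbb E\,e^{\lambda\theta(B(s)+B(t))}=\int e^{\lambda(xs+yt)}\,d\mu.\tag{10}$$
The integral converges absolutely because $B\le0$ on $[-2,0]$.

*Density estimates.* Partition the complement of $[0,\infty)^2$ into sets $E_\ell$, $\ell\ge1$, according to the condition $\ell\le\max\{1,|x|,|y|\}<\ell+1$. If $x<0$, then for every $\theta\ge1$,
$$\frac{(x-\theta)^2+(y-\theta)^2}\theta\ge\frac{x^2+\theta^2+(|y|-\theta)^2}\theta\ge\max\{1,\ 2|x|,\ (2\sqrt2-2)|y|\}.$$
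The case $y<0$ is symmetric. Hence
$$f\le Ne^{-0.4N\ell}\ \text{ on }E_\ell,\qquad\mu(E_\ell)\le16\ell^2Ne^{-0.4N\ell}.\tag{11}$$
If $(x,y)\in E_\ell$ and $u\ge100\ell$, then $(x+u,y+u)$ lies in the positive quadrant. For $\theta\in[u,u+1]$, both of its coordinates are within $3\ell$ of $\theta$. Therefore
$$f(x+u,y+u)\ge\int_u^{u+1}\frac3{N\theta^4}\cdot\frac N{2\pi\theta}\,e^{-9N\ell^2/\theta}\,d\theta=\Omega\big(u^{-5}e^{-0.09N\ell}\big).\tag{12}$$

*Moving the mass.* Put $h=(400/N)^2$ and $k=\lfloor1/(30\lambda h)\rfloor$. Since $N^2/\lambda\ge L/(81\kappa)$, we have $k\ge10L$ for small $\kappa$. Since $N^2/\lambda=\lambda/\rho^2\ge10^{10}\lambda$, we also have $k\ge\lambda$. Lemma 11 with $T=100\ell$ supplies points $u_{\ell j}$ and weights $w_{\ell j}$ with
$$\sum_j|w_{\ell j}|u_{\ell j}^5=O(\ell^5e^{0.1N\ell}).\tag{13}$$
Let $\mu_{\ell j}$ be the restriction of $\mu$ to $E_\ell$, translated by $(u_{\ell j},u_{\ell j})$. Define
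$$\mu'=\mu|_{[0,\infty)^2}+\sum_{\ell,j}w_{\ell j}\,\mu_{\ell j}.$$
By (11) and (12), the density of $\mu_{\ell j}$ is everywhere at most $O(Nu_{\ell j}^5e^{-0.31N\ell})\,f$. By (13), the signed sum has density bounded in absolute value by
$$O\Big(N\sum_{\ell\ge1}\ell^5e^{-0.21N\ell}\Big)f\le f$$
for large $N$. Thus $\mu'$ is a nonnegative measure on the quadrant.

For each function $\phi$ used below, (11) and (13) give absolute convergence in the identity
$$\int\phi\,d(\mu'-\mu)=\sum_\ell\int_{E_\ell}\Big[\sum_jw_{\ell j}\,\phi(x+u_{\ell j},y+u_{\ell j})-\phi(x,y)\Big]d\mu.\tag{14}$$
The bracket vanishes for polynomials of degree at most two. It also vanishes for $\phi=|x-y|$, because $\sum_jw_{\ell j}=1$. So $\mu'$ is a probability measure with the same means, variances and value of $\mathbb E|x-y|$ as $\mu$.

Let $(a,b)=\lambda(x,y)$ with $(x,y)\sim\mu'$. Each of $\Lambda,a,b$ has mean $m/n$ and variance at most $3\lambda^2/N\le3\rho m/n$. Also
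$$\mathbb E|a-b|\ge\frac{2\lambda}{\sqrt{\pi N}}\ge\frac{2\varepsilon m}n.$$

*Indistinguishability.* Take $\phi=e^{\lambda(xs+yt)}$ with $|1+s|,|1+t|\le1$. By (10), the left side of (14) is the difference between the generating functions of $\mathcal Q$ and $\mathcal P$. The bracket equals $\phi(x,y)\big(\sum_jw_{\ell j}e^{u_{\ell j}\zeta}-1\big)$, where $\zeta=\lambda(s+t)$ satisfies $\operatorname{Re}\zeta\le0$ and $|\zeta|\le4\lambda$.

The weights reproduce the value at $u=0$ of the degree $k-1$ Taylor polynomial of $e^{u\zeta}$. For $0\le u\le100\ell+hk^2$, the Taylor remainder has modulus at most
$$\frac{(4\lambda u)^k}{k!}\le e^{-2k}e^{4e^2\lambda u}\le e^{-2k}e^{30\lambda u}\le e^{-k}e^{3000\lambda\ell},$$
where the last step uses $30\lambda hk\le1$. On $E_\ell$ we have $|\phi|\le e^{8\lambda\ell}$, and $3008\lambda=3008\rho N\le0.1N$. By (11) and (13), the right side of (14) therefore has modulus at most
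$$e^{-k}\cdot O\Big(N\sum_{\ell\ge1}\ell^7e^{-0.2N\ell}\Big)\le e^{-k}.$$

By Cauchy's coefficient estimate, $\mathcal P$ and $\mathcal Q$ differ by at most $e^{-k}$ on each pair of counts. Under both laws, $\mathbb E(X+Y)=2m/n\le3k$. Sum over the pairs with $X+Y\le e^{k/4}$, and bound the rest by Markov's inequality. Since $k\ge10L$, this gives
$$d_{\rm TV}(\mathcal P,\mathcal Q)=O(ke^{-k/4})\le\frac1{100n}$$
for large $n$. Lemma 9 applies. ∎
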